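\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Level}{\textsc{Level}}

\title{Leveling the Costs:\\ Optimal Ex-ante Egalitarian Mechanisms for\\ Any Number of Facilities on the Line and the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of placing $k$ facilities, without payments, for $n$ strategic agents who report their locations. The objective is the \emph{ex-ante} egalitarian cost, which is the largest expected cost of an agent. Barak and Talgam-Cohen introduced it for a single facility. With several facilities, the best lottery can beat every deterministic placement by a factor of $(k+1)/2$ on the line, and the known Equal Cost mechanism loses this whole factor. We prove that on the line incentives need not cost anything:
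\begin{enumerate}
\item \textbf{Line and circle: Exact optimality.} For all $k$ and $n$, a polynomial-time mechanism is group-strategyproof in expectation (no coalition can make all its members strictly better off) and has exactly the ex-ante cost of the best lottery. The optimality and incentive guarantees extend to every public cost function, common to all agents, that is continuous, concave and nondecreasing in the distances to the facilities. They also extend to every metric space in which each weighted $1$-median problem has an optimal solution at a client.
\item \textbf{Other networks and higher dimensions: Impossibility.} Let the cost be the distance to the nearest facility, and let $n\ge k+2$. Every network with a vertex of degree at least three forces a ratio of at least $8/7$, and $\R^d$ with $d\ge2$ forces a ratio bounded away from $1$. Thus, for every $k$, paths and cycles are precisely the networks on which the ex-ante optimum can be attained in a strategyproof way.
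\end{enumerate}
For the nearest-facility cost, our mechanism has ex-post ratio at most $k+2$. On the line, this is the best possible order for an ex-ante optimal rule, even if incentives are ignored.
\end{abstract}

\section{Introduction}

In facility location mechanism design, agents report points in a metric space and a mechanism opens $k$ facilities. Each agent wants a facility close to her, and will lie if this brings one closer. Since the work of Procaccia and Tennenholtz~\cite{PT13}, the main question has been how much of the objective must be given up to prevent such lies.

For one facility on the line, the median is strategyproof and minimizes the sum of costs. With two or more facilities, exact optimality is impossible for both classical objectives, even on the line and even with randomization. For the sum of costs there is a lower bound of $1.045$~\cite{LWZ09}, and a constant ratio for three facilities was obtained only recently~\cite{AMS26}. For the expected maximum cost, the best ratio lies between $3/2$ and $2$~\cite{PT13,FT16}. Deterministic anonymous mechanisms have no bounded ratio once $k\ge3$~\cite{FT14}.

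\paragraph{Ex-ante guarantees with several facilities.}
Barak and Talgam-Cohen~\cite{BT26} proposed to measure a randomized mechanism by its \emph{ex-ante} cost, the maximum expected cost of an agent, in addition to the usual \emph{ex-post} cost, the expected maximum cost. They showed that for one facility on the line, a fair coin toss between the two extreme reports (the LR mechanism) is strategyproof and ex-ante optimal.

For one facility in Euclidean space the two objectives have the same optimal value, because the distance is convex. Randomization then serves only to provide incentives. With several facilities it also improves the optimum itself.

\begin{example}\label{ex:gap}
Let $k+1$ agents be located at $0,1,\ldots,k$. In every placement of $k$ facilities two agents share a nearest facility, so one of them pays at least $1/2$. If we instead skip a uniformly random agent and open a facility at each of the others, every agent has expected cost $1/(k+1)$.
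\end{example}

The ex-ante benchmark is therefore the best \emph{lottery} over placements, and it is a demanding one. The Equal Cost mechanism of Fotakis and Tzamos~\cite{FT16} gives each agent an expected cost equal to the deterministic optimum, so its ex-ante ratio is $(k+1)/2$ (Proposition~\ref{prop:equalcost}). We know of no better earlier bound for general $k$ and $n$. Moreover, every rule with a constant ex-post ratio has ex-ante ratio $\Omega(k)$ (Theorem~\ref{thm:expost}). This raises two questions.

\begin{question}\label{q:line}
Can a strategyproof mechanism on the line compete with the best lottery, with a ratio that does not grow with the number of facilities?
\end{question}

\begin{question}\label{q:spaces}
On which networks can the ex-ante optimum be attained exactly?
\end{question}

\subsection{Our results}

Table~\ref{tab:results} lists the bounds for the cost given by the distance to the nearest facility.

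\begin{table}[h]
\centering\small
\begin{tabular}{l l l}
\hline
Space & Earlier work & This paper, for every $k$\\
\hline
Line & $1$ for $k=1$~\cite{BT26}; $\le (k+1)/2$ via~\cite{FT16} & $1$ (Theorem~\ref{thm:main})\\
Circle & & $1$ (Theorem~\ref{thm:main})\\
Any network with a vertex of degree $\ge3$ & & $\ge 8/7$ (Theorem~\ref{thm:lower})\\
$\R^d$, $d\ge2$ & $\ge1.09$ for $k=1$, $d=2$~\cite{BT26} & $\ge1+\Omega(1)$ (Theorem~\ref{thm:lower})\\
\hline
\end{tabular}
\caption{Ex-ante ratios of mechanisms that are strategyproof in expectation. Our lower bounds assume $n\ge k+2$.}
\label{tab:results}
\end{table}

Our main result answers Question~\ref{q:line} with a ratio of exactly $1$. The mechanism, which we call \Level{}, can be stated in one sentence: \emph{among the lotteries that open facilities only at reported locations and give all reports the same expected cost, choose one for which this cost is smallest.} We prove that on the line and the circle these two restrictions do not increase the optimal value, and that together they make the mechanism group-strategyproof (Theorem~\ref{thm:main}). For the nearest-facility cost, the lottery is found by a linear program of polynomial size.

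The theorem holds in considerable generality. The agents' common cost may be any continuous, concave, nondecreasing function of the $k$ distances. This covers concave travel costs, facilities of different quality, and facilities that may fail. The only property we need from the space is that every weighted $1$-median problem has an optimal solution at a client. Besides the line and the circle, this holds in ultrametrics and in the effective-resistance metrics of finite connected vertex-transitive graphs, such as discrete tori of any dimension.

We then answer Question~\ref{q:spaces}. For every $k$ and every $n\ge k+2$, a network admits an ex-ante optimal strategyproof mechanism for the nearest-facility cost if and only if it is a path or a cycle (Corollary~\ref{cor:char}).

Finally, for the same cost, we compare the two egalitarian objectives. On the line with $n\ge k+1$, the product of the ex-ante and ex-post ratios of any rule is at least $(k+1)/8$, whereas \Level{} has ratios $1$ and at most $k+2$ (Theorem~\ref{thm:expost}). Up to constants, \Level{} and Equal Cost are therefore the two ends of an unavoidable tradeoff.

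\subsection{Further related work}

\paragraph{Equalizing expected costs.}
The closest earlier work is that of Fotakis and Tzamos~\cite{FT16}, from which we take the idea of obtaining incentives by equalizing expected costs under a concave cost function. Their mechanism covers the reports by $k$ intervals of equal length and randomizes within each interval. It has ex-post ratio $2$, and it is group-strategyproof on the line and, for even $k$, on the circle. For $n=k+1$, the Inversely Proportional mechanism of Escoffier et al.~\cite{EGTPS11} also equalizes expected costs. On the line, that mechanism and LR are special cases of ours (Remark~\ref{rem:special}). What is new here is that equalization is compatible with exact optimality among all lotteries, for all $k$ and $n$.

\paragraph{Egalitarian location of a single facility.}
Alon et al.~\cite{AFPT10} studied the ex-post objective on networks. Recent bounds in Euclidean space, including lower bounds that tend to $2$ with the dimension, appear in~\cite{BT26,GKSS26,HI26,NPS26}. Our lower bound uses the usual argument from this literature, in which colocated agents are moved one at a time. For $k=1$ in the plane, the bound of~\cite{BT26} is the better one to quote. The purpose of ours is to cover every $k$ and every branching network.

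\paragraph{Exclusion and imposition.}
Incentives are easier to obtain when the planner can restrict which facilities an agent may use~\cite{NST12,FT13}. In a similar spirit, the egalitarian rule for dichotomous preferences is strategyproof if agents can be excluded from outcomes they did not approve~\cite{ABM20}. We assume no such power. Lotteries that bound the expected distance of each client have also been studied without incentives~\cite{HLPST19}.

\paragraph{Potential theory.}
Our proof is modeled on three classical notions: sweeping of measures (balayage), Frostman's maximum principle, and the equilibrium measure, whose potential is constant on a conductor~\cite{Landkof72}. We prove the analogues we need from scratch. Unlike a classical potential, the cost of $k$ facilities is not a sum of contributions of single facilities. Concavity turns out to be an adequate substitute.

\subsection{Paper organization}
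Section~\ref{sec:prelim} defines the model and Section~\ref{sec:overview} outlines the proofs. The main theorem is in Section~\ref{sec:main}, the lower bounds are in Section~\ref{sec:lower}, and the ex-post objective is treated in Section~\ref{sec:expost}. Section~\ref{sec:discussion} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The model.}
Let $(X,\rho)$ be a metric space. A \emph{profile} is a tuple $P=(p_1,\ldots,p_n)\in X^n$, and a \emph{placement} is a tuple $y=(y_1,\ldots,y_k)\in X^k$. Repetitions are allowed in both. An agent at $x$ has cost
\[
c(x,y)=\Phi\bigl(\rho(x,y_1),\ldots,\rho(x,y_k)\bigr),
\]
where $\Phi:\R_{\ge0}^k\to\R_{\ge0}$ is public and is the same for all agents.

\begin{definition}[Admissible cost]
The function $\Phi$ is \emph{admissible} if it is continuous, concave, and nondecreasing in each coordinate. The \emph{standard cost} is $\Phi(t)=\min_j t_j$.
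\end{definition}

Other admissible costs include $g(\min_jt_j)$ for a continuous, concave, nondecreasing $g\ge0$; the sum of the $q$ smallest distances; and $\min_j(a_j+b_jt_j)$ with $a_j,b_j\ge0$. So is $\E_S[\min_{j\in S}t_j]$, where $S$ is a random nonempty set of working facilities.

A \emph{lottery} $\mu$ is a Borel probability distribution on placements. We write
\[
D_\mu(x):=\E_{y\sim\mu}[c(x,y)]
\]
for the expected cost of a point $x$, whether or not an agent is located there. For $A\subseteq X$, a \emph{lottery on $A$} is one supported on $A^k$. A \emph{mechanism} $M$ maps profiles to lotteries.

\begin{definition}[Strategyproofness]
A mechanism $M$ is \emph{group-strategyproof in expectation} if, for every profile $P$, every nonempty $S\subseteq[n]$ and every profile $Q$ that agrees with $P$ outside $S$, some $i\in S$ has $D_{M(Q)}(p_i)\ge D_{M(P)}(p_i)$. It is \emph{strategyproof in expectation} if this holds whenever $|S|=1$.
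\end{definition}

From now on we omit the words ``in expectation''.

\begin{definition}[Egalitarian objectives]
The \emph{ex-ante cost} of $\mu$ on $P$ is $\max_iD_\mu(p_i)$, and its \emph{ex-post cost} is $\E_{y\sim\mu}[\max_ic(p_i,y)]$. Their optimal values are, respectively,
\[
\OPT(P):=\inf_\mu\max_i D_\mu(p_i)
\qquad\text{and}\qquad
R(P):=\inf_{y\in X^k}\max_ic(p_i,y).
\]
The \emph{ex-ante ratio} of $M$ is the least $\alpha\ge1$ such that $M(P)$ has ex-ante cost at most $\alpha\,\OPT(P)$ for all $P$. The \emph{ex-post ratio} is defined in the same way, using the ex-post cost and $R(P)$.
\end{definition}

The infimum defining $\OPT$ ranges over all lotteries, including those that use unreported locations. Clearly $\OPT(P)\le R(P)$. The value $\OPT(P)$ depends only on the set $A$ of locations in $P$, so we also write $\OPT(A)$. It is nondecreasing under inclusion.

\paragraph{Networks.}
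A \emph{network} is a connected metric graph with finitely many edges, each a segment of positive length or a ray. Agents and facilities may lie anywhere on the edges, and $\rho$ is the shortest-path distance. A network with no vertex of degree at least three is a \emph{path} (an interval of the line) or a \emph{cycle} (a circle with the arc-length distance).

\section{Technical overview}\label{sec:overview}

\paragraph{Choosing the right optimum.}
An arbitrary optimal rule is manipulable: for $k=1$, the midpoint of the extreme reports is optimal, and an extreme agent can pull it toward herself. We look for an optimal lottery under which every report is a \emph{global minimizer} of $D_\mu$. Suppose that such a lottery is always chosen, and that a liar brings her true cost below $\OPT(P)$. The truthful agents are located at global minimizers, so they pay no more than she does. Then all agents pay less than $\OPT(P)$, which is impossible. The task is to show that such a lottery always exists.

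\paragraph{One inequality, used twice.}
Let $x$ lie between two consecutive reports on the line, and round it to one of the two at random, preserving the mean. No report is farther in expectation from the rounded point than from $x$. If we apply this rounding to \emph{facilities}, concavity shows that an optimal lottery needs only reported locations. If we apply it to an \emph{agent}, concavity shows that, for a lottery on the reports, $D_\mu$ attains its global minimum at a report.

\paragraph{Leveling.}
It remains to make all reports equally expensive without raising the maximum. Consider an optimal lottery, and call a report \emph{tight} if it pays the optimal value. The tight reports alone already force this value. By induction there is a lottery on them that charges each of them exactly this value, and by the second use of the rounding it charges every other point at least as much. Mixing it in leaves the tight reports unaffected and raises the other costs, until one more report becomes tight.

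\paragraph{Lower bounds.}
At a branching vertex the rounding fails. For three agents at equal distances on three branches, the only optimal location for one facility is the vertex itself. Agents who truly live at the vertex can then obtain cost zero by posing as members of such a triple.

\section{An optimal mechanism for any number of facilities}\label{sec:main}

We first name the property of the line that the proof uses.

\begin{definition}[Medoid space]\label{def:medoid}
A metric space $(X,\rho)$ is a \emph{medoid space} if, for every finite nonempty $A\subseteq X$ and every $x\in X$, there is a random point $Z\in A$ such that
\begin{equation}\label{eq:medoid}
\E[\rho(a,Z)]\le\rho(a,x)\qquad\text{for all }a\in A.
\end{equation}
\end{definition}

By the minimax theorem, such a $Z$ exists if and only if for every probability vector $w$ on $A$, some $z\in A$ satisfies $\sum_aw_a\rho(a,z)\le\sum_aw_a\rho(a,x)$. Hence $X$ is a medoid space exactly when every weighted $1$-median problem with finitely many clients has an optimal solution at a client. Every subspace of a medoid space is a medoid space.

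\begin{algorithm}[H]
\caption{\Level{} Mechanism}
\label{alg:level}
\begin{algorithmic}[1]
\REQUIRE Reported locations $p_1,\ldots,p_n\in X$
\STATE $A\gets\{p_1,\ldots,p_n\}$
\STATE Find a lottery $\mu_A$ on $A$ and a number $v$ that minimize $v$ subject to $D_{\mu_A}(a)=v$ for all $a\in A$. Break ties by any fixed rule that depends only on $A$.
\RETURN a placement sampled from $\mu_A$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $X$ be the line, a circle, or any other medoid space. Let $k,n\ge1$, and let $\Phi$ be admissible. Then \Level{} is well defined and group-strategyproof, and on every profile $P$ each agent has expected cost exactly $\OPT(P)$. In particular, its ex-ante ratio is $1$.

On the line and the circle, for admissible costs of the form $g(\min_jt_j)$, the mechanism runs in polynomial time, given the locations and the values $g(\rho(p_i,p_{i'}))$ as rational numbers.
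\end{thm}

The running time is established in Appendix~\ref{app:lp}. The rest of the theorem follows from four lemmas.

\subsection{Rounding to reported locations}

\begin{lem}\label{lem:line}
The line and the circle are medoid spaces.
\end{lem}

\begin{proof}
If $x\in A$, take $Z=x$. If $X=\R$ and $x$ lies outside $[\min A,\max A]$, take $Z$ to be the nearer of these two endpoints.

In all other cases, $x$ lies inside a segment or arc whose endpoints $u,u'$ belong to $A$ and whose interior misses $A$. (On the circle, $u=u'$ if $|A|=1$.) Let $\ell$ be its length, and let $s$ be the distance along it from $u$ to $x$. Take $Z=u'$ with probability $s/\ell$, and $Z=u$ otherwise. A shortest path from $a\in A$ to $x$ enters the segment or arc through an endpoint, so
\[
\rho(a,x)=\min\{\rho(a,u)+s,\ \rho(a,u')+\ell-s\}.
\]
The right-hand side is concave in $s\in[0,\ell]$. Since $\rho(u,u')\le\ell$, it equals $\rho(a,u)$ at $s=0$ and $\rho(a,u')$ at $s=\ell$. It is therefore at least $(1-s/\ell)\rho(a,u)+(s/\ell)\rho(a,u')=\E[\rho(a,Z)]$.
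\end{proof}

Appendix~\ref{app:spaces} gives further examples. For the rest of this section, $X$ is a medoid space, $\Phi$ is admissible, and $A\subseteq X$ is finite and nonempty.

\begin{lem}[Sweeping]\label{lem:sweep}
For every lottery $\mu$ there is a lottery $\nu$ on $A$ with $D_\nu(a)\le D_\mu(a)$ for all $a\in A$, provided these values of $D_\mu$ are finite. Consequently, $\OPT(A)$ is attained by a lottery on $A$.
\end{lem}

\begin{proof}
First fix a placement $y$. For each $j$, let $Z_j\in A$ satisfy~\eqref{eq:medoid} with $x=y_j$, and draw these points independently. For every $a\in A$, Jensen's inequality and the monotonicity of $\Phi$ give
\[
\E\bigl[c(a,(Z_1,\ldots,Z_k))\bigr]
\le\Phi\bigl(\E[\rho(a,Z_1)],\ldots,\E[\rho(a,Z_k)]\bigr)
\le c(a,y).
\]
Let $K\subseteq\R^A$ be the set of vectors that are coordinatewise at least $(D_\nu(a))_{a\in A}$ for some lottery $\nu$ on $A$. It is the sum of a polytope and the nonnegative orthant, so it is closed and convex. We have shown that it contains $(c(a,y))_{a\in A}$ for every $y$. Hence it also contains the expectation $(D_\mu(a))_{a\in A}$.

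The last claim follows because the lotteries on $A$ form a compact simplex, on which the ex-ante cost is continuous.
\end{proof}

\begin{lem}[Minimum principle]\label{lem:min}
If $\nu$ is a lottery on $A$, then $D_\nu(x)\ge\min_{a\in A}D_\nu(a)$ for every $x\in X$.
\end{lem}

\begin{proof}
Let $Z\in A$ satisfy~\eqref{eq:medoid} for $x$. If $y\in A^k$, then~\eqref{eq:medoid} applies with $a=y_j$ for every $j$. Thus
\[
\E_Z[c(Z,y)]\le\Phi\bigl(\E[\rho(Z,y_1)],\ldots,\E[\rho(Z,y_k)]\bigr)\le c(x,y).
\]
The distribution of $Z$ does not depend on $y$. Averaging over $y\sim\nu$ gives $D_\nu(x)\ge\E_Z[D_\nu(Z)]\ge\min_{a\in A}D_\nu(a)$.
\end{proof}

\subsection{Leveling an optimal lottery}

\begin{lem}[Leveling]\label{lem:level}
There is a lottery $\mu$ on $A$ with $D_\mu(a)=\OPT(A)$ for all $a\in A$.
\end{lem}

\begin{proof}
We use induction on $|A|$. For $|A|=1$ the claim follows from Lemma~\ref{lem:sweep}.

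Let $v=\OPT(A)$. By Lemma~\ref{lem:sweep}, some lottery on $A$ has ex-ante cost $v$. Among such lotteries, choose $\mu$ so that the tight set
\[
T:=\{a\in A: D_\mu(a)=v\}
\]
has as many elements as possible. This set is nonempty. Suppose for contradiction that $T\ne A$.

By induction, there is a lottery $\nu$ on $T$ with $D_\nu(a)=\OPT(T)$ for all $a\in T$. For $t\in[0,1]$ let
\[
\mu_t:=(1-t)\mu+t\nu.
\]
Each $\mu_t$ is a lottery on $A$, and each $D_{\mu_t}(a)$ is a finite affine function of $t$.

We claim that $\OPT(T)=v$. Monotonicity gives $\OPT(T)\le v$. If the inequality were strict, then for every $t>0$ all points of $T$ would have cost less than $v$ under $\mu_t$. The finitely many points of $A\setminus T$ have cost less than $v$ under $\mu$, and hence also under $\mu_t$ for small $t$. This contradicts $v=\OPT(A)$.

So $D_\nu=v$ on $T$, and therefore $D_{\mu_t}=v$ on $T$ for every $t$. Lemma~\ref{lem:min}, applied to $T$ and $\nu$, shows that
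\[
D_{\mu_0}(a)<v\le D_{\mu_1}(a)\qquad\text{for all }a\in A\setminus T.
\]
Let $t^*\in(0,1]$ be the first time at which a point of $A\setminus T$ has cost $v$. Under $\mu_{t^*}$, every point of $A$ has cost at most $v$, and the tight set strictly contains $T$. This contradicts the choice of $\mu$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:level}, the program in Algorithm~\ref{alg:level} has a feasible solution of value $\OPT(A)$. No feasible solution has a smaller value. Together with Lemma~\ref{lem:min}, this shows that for every finite nonempty $A$,
\begin{equation}\label{eq:floor}
D_{\mu_A}(x)\ge\OPT(A)\quad\text{for all }x\in X,\qquad\text{with equality for }x\in A.
\end{equation}
In particular, under truthful reports every agent pays $\OPT(P)$.

Now let a nonempty coalition $S$ deviate, and let $B$ be the resulting set of reports. Suppose that every member gains, that is,
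\[
D_{\mu_B}(p_i)<\OPT(P)\qquad\text{for all }i\in S.
\]
Fix $i\in S$. Every agent $j\notin S$ has $p_j\in B$, so~\eqref{eq:floor} gives
\[
D_{\mu_B}(p_j)=\OPT(B)\le D_{\mu_B}(p_i)<\OPT(P).
\]
The ex-ante cost of $\mu_B$ on the true profile $P$ is then less than $\OPT(P)$, a contradiction.
\end{proof}

\begin{remark}[False names and abstention]
The argument only requires $B$ to be a finite nonempty set that contains the locations of the agents outside $S$. The guarantee therefore persists when members of the coalition may abstain or submit several reports each.
\end{remark}

\begin{remark}[Special cases]\label{rem:special}
Consider the standard cost on the line. For $k=1$, the function $D_{\mu_A}$ is affine between consecutive reports, so it is constant between the extreme reports. This forces probability $1/2$ on each extreme, which is the LR mechanism.

If $|A|=k+1$, let $\delta_a$ be the distance from $a$ to the nearest other report. Every placement in $A^k$ misses some report, so every lottery $\mu$ on $A$ has $\sum_aD_\mu(a)/\delta_a\ge1$. Skipping $a$ with probability proportional to $1/\delta_a$ equalizes the costs and meets this bound. Thus the Inversely Proportional lottery of~\cite{EGTPS11} is a valid choice of $\mu_A$.
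\end{remark}

\section{Lower bounds for branching networks and $\R^d$}\label{sec:lower}

In this section and the next, the cost is the standard one.

\begin{thm}\label{thm:lower}
Let $k\ge1$ and $n\ge k+2$. On any network with a vertex of degree at least three, every strategyproof mechanism has ex-ante ratio at least $8/7$. In $\R^d$ with $d\ge2$, every strategyproof mechanism has ex-ante ratio at least $1+\varepsilon_0$, for an absolute constant $\varepsilon_0>0$.
\end{thm}

Together with Theorem~\ref{thm:main}, this gives the following characterization.

\begin{cor}\label{cor:char}
Let $k\ge1$ and $n\ge k+2$. A network admits a strategyproof mechanism with ex-ante ratio $1$ for the standard cost if and only if it is a path or a cycle.
\end{cor}

\paragraph{A three-point inequality.}
In a network, let $m$ be a vertex of degree at least three. Let $L>0$ be so small that the ball of radius $2L$ around $m$ is isometric to a star. For $r\le L$, let $a_1,a_2,a_3$ lie at distance $r$ from $m$ on three different branches. In $\R^d$, let $m$ and $L$ be arbitrary, and let $a_1,a_2,a_3$ form an equilateral triangle with center $m$ and circumradius $r\le L$.

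\begin{lem}\label{lem:three}
Every point $z$ with $\rho(m,z)\le2L$ satisfies
\[
\frac13\sum_{i=1}^3\rho(a_i,z)\ge r+\eta\bigl(\rho(m,z)-\sigma r\bigr).
\]
In a network, this holds with $\eta=1/3$ and $\sigma=0$. In $\R^d$, it holds with $\sigma=1/4$ and an absolute constant $\eta\in(0,1]$.
\end{lem}

\begin{proof}
In the star, let $t=\rho(m,z)$. At least two of the three distances equal $r+t$, and the remaining one is at least $r-t$. Their average is at least $r+t/3$.

In $\R^d$, normalize to $m=0$ and $r=1$. The triangle and $z$ span at most three dimensions, so we may work in $\R^3$. The average distance $G(z)$ is strictly convex, because the three vertices are not collinear. Its gradient vanishes at $0$, where $G(0)=1$. By compactness there is $\eta\in(0,1]$ with $G\ge1+\eta/4$ on the sphere of radius $1/4$. Convexity gives $G(z)\ge1+\eta\|z\|$ outside this sphere, and inside it $G(z)\ge1$ suffices.
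\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M$ be strategyproof with finite ex-ante ratio $\alpha$. Fix distinct points $q_1,\ldots,q_{k-1}$ other than $m$. Decrease $L$ until $m,q_1,\ldots,q_{k-1}$ are pairwise at least $10L$ apart. For $r\le L$, consider the profiles
\[
P'=(a_1,m,m,q_1,\ldots,q_{k-1}),\qquad P=(a_1,a_2,a_3,q_1,\ldots,q_{k-1}).
\]
Any further agents are placed at $a_1$ in both. Then $\OPT(P')\le r/2$ and $\OPT(P)\le r$.

\emph{One facility serves the triple.}
Call a placement \emph{good} if each of $a_1,q_1,\ldots,q_{k-1}$ has a facility within distance $L$. By Markov's inequality, under either $M(P)$ or $M(P')$ the placement is good with probability at least $1-\delta$, where $\delta:=k\alpha r/L$.

In a good placement these $k$ facilities are distinct, so there are no others. The one near $a_1$ is within $2L$ of $m$ and within $3L$ of each $a_i$. All the rest are at least $8L$ away from these four points. Hence $m,a_1,a_2,a_3$ have the same nearest facility.

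\emph{The center pays a substantial cost.}
In a good placement $y$ we have $c(a_1,y)+c(m,y)\ge r$. Since $D_{M(P')}(a_1)\le\alpha r/2$,
\[
D_{M(P')}(m)\ge(1-\delta-\alpha/2)\,r.
\]
We pass from $P'$ to $P$ by moving one agent from $m$ to $a_2$, and then another from $m$ to $a_3$. By strategyproofness, neither move lowers the expected cost of $m$. Therefore
\begin{equation}\label{eq:center}
D_{M(P)}(m)\ge(1-\delta-\alpha/2)\,r.
\end{equation}

\emph{The triple pays for it.}
Every placement $y$ satisfies
\[
\frac13\sum_{i=1}^3c(a_i,y)\ge r+\eta\bigl(c(m,y)-\sigma r\bigr)-2r\cdot\mathbf 1[y\text{ is not good}].
\]
For good placements this is Lemma~\ref{lem:three}. For the others it follows from $c(a_i,y)\ge c(m,y)-r$ and $\eta\le1$. Taking expectations under $M(P)$, using~\eqref{eq:center} and dividing by $r$, we obtain
\[
\alpha\ge1+\eta\,(1-\delta-\alpha/2-\sigma)-2\delta.
\]
As $r\to0$ we have $\delta\to0$, so
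\[
\alpha\ge\frac{1+\eta(1-\sigma)}{1+\eta/2}.
\]
In a network this equals $8/7$. In $\R^d$ it equals $(1+3\eta/4)/(1+\eta/2)>1$.
\end{proof}

\section{Ex-ante versus ex-post for $k$ facilities}\label{sec:expost}

\begin{thm}\label{thm:expost}
For the standard cost, the following hold.
\begin{enumerate}
\item[(i)] In a medoid space, the ex-post cost of \Level{} on $P$ is at most $2R(P)+k\,\OPT(P)$. Hence its ex-post ratio is at most $k+2$.
\item[(ii)] On the line with $n\ge k+1$, every mechanism with ex-ante ratio $\alpha$ and ex-post ratio $\beta$ has $\alpha\beta\ge(k+1)/8$, whether or not it is strategyproof.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Fix $\varepsilon>0$. A placement with maximum cost at most $R(P)+\varepsilon$ divides the agents into at most $k$ groups, each of diameter at most $2R(P)+2\varepsilon$. Choose one representative from each group. In any placement, the maximum cost is at most $2R(P)+2\varepsilon$ plus the sum of the representatives' costs. Under \Level{}, each representative has expected cost $\OPT(P)$. Take expectations and let $\varepsilon\to0$.

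(ii) Let $H=(k+1)/(4\alpha)$. If $H<1$, the claim follows from $\beta\ge1$. Otherwise, let $P$ have the $k+1$ distinct locations
\[
0,\ 1,\ 1+H,\ 1+2H,\ \ldots,\ 1+(k-1)H.
\]
Then $R(P)=1/2$. Skipping a uniformly random location shows that $\OPT(P)\le H/(k+1)$, so the mechanism gives every agent expected cost at most $1/4$.

In each placement, assign every location to a nearest facility. If $0$ and $1$ are assigned to the same facility, their costs sum to at least $1$, so this happens with probability at most $1/2$. Otherwise some other pair shares a facility. That pair is at distance at least $H$, so the maximum cost is at least $H/2$. The ex-post cost is thus at least $H/4$, and $\beta\ge H/2=(k+1)/(8\alpha)$.
\end{proof}

For the standard cost on the line, Equal Cost gives every agent expected cost $R(P)$~\cite{FT16}. The next proposition shows that its ex-ante ratio is exactly $(k+1)/2$ when $n\ge k+1$.

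\begin{prop}\label{prop:equalcost}
For the standard cost on the line, $R(P)\le\frac{k+1}{2}\,\OPT(P)$ for all $P$, with equality in Example~\ref{ex:gap}.
\end{prop}

\begin{proof}
Assume $R(P)>0$ and let $0<\ell<2R(P)$. Covering the agents greedily from the left by intervals of length $\ell$ takes at least $k+1$ intervals. The left endpoints of the first $k+1$ intervals are agents at pairwise distances greater than $\ell$. In any placement two of these agents share a nearest facility, so their costs sum to more than $\ell$. Hence $\OPT(P)\ge\ell/(k+1)$, and we let $\ell\to2R(P)$. In Example~\ref{ex:gap}, $R(P)=1/2$ and $\OPT(P)\le1/(k+1)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

On the line and the circle, the ex-ante egalitarian optimum can be attained truthfully with any number of facilities. Two features of the result cannot simply be removed.

First, some assumption on the cost is needed. With one facility, two agents on the line and the cost $\Phi(t)=t^2$, the only optimal lottery is the midpoint, which is manipulable.

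Second, \Level{} may charge an agent more than is necessary for optimality, so it is not Pareto efficient. For $k=1$, $n=3$ and the standard cost, the same is true of every ex-ante optimal strategyproof mechanism on the line. On the profile $(0,\frac12,\frac12)$, optimality forces the point $\frac12$ to have expected cost $\frac14$. By strategyproofness, it has expected cost at least $\frac14$ on $(0,\frac12,1)$. Opening the facility at $\frac12$ would remove this cost and leave the other two agents' costs at $\frac12$.

The main open problem is whether the plane admits a strategyproof mechanism whose ex-ante ratio is bounded independently of $k$ and $n$. Theorem~\ref{thm:lower} only excludes ratios close to $1$, and we prove no upper bound there. It would also be interesting to know whether strategyproof mechanisms attain the whole tradeoff $\alpha\beta=\Theta(k)$ on the line, between \Level{} at one end and Equal Cost at the other.

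\appendix

\section{Computing the \Level{} lottery}\label{app:lp}

Let the cost be $g(\min_jt_j)$, and let $a_1<\cdots<a_N$ be the distinct reports on the line. If $N\le k$, opening a facility at every report is an optimal solution with equal costs. Assume $k<N$.

Build an acyclic graph with a source, a sink, and nodes $(j,i)$ for $j\in[k]$ and $i\in[N]$. The node $(j,i)$ means that the $j$-th facility from the left is at $a_i$. Each arc $e$ carries a charge $c_h(e)$ for each report $a_h$:
\begin{center}
\begin{tabular}{l l l}
\hline
Arc $e$ & Reports charged & Charge $c_h(e)$\\
\hline
source $\to(1,i)$ & $h<i$ & $g(\rho(a_h,a_i))$\\
$(j,i)\to(j+1,i')$, for $i\le i'$ & $i\le h<i'$ & $g(\min\{\rho(a_h,a_i),\rho(a_h,a_{i'})\})$\\
$(k,i)\to$ sink & $h\ge i$ & $g(\rho(a_h,a_i))$\\
\hline
\end{tabular}
\end{center}
All other charges are zero. Source--sink paths correspond to sorted placements in $A^k$, and sorting does not change any cost. Along a path, each report is charged by exactly one arc, and that charge is its cost.

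The arc probabilities of a lottery on $A$ form a unit flow $f$, under which $a_h$ has expected cost $\sum_ef_ec_h(e)$. Conversely, given a unit flow $f$, walk from the source and choose each outgoing arc with probability proportional to its flow. This walk uses each arc $e$ with probability $f_e$. The program in Algorithm~\ref{alg:level} is therefore equivalent to
\[
\text{minimize } v\quad\text{subject to}\quad f\text{ is a unit flow},\qquad\sum_ef_ec_h(e)=v\ \text{ for all }h\in[N].
\]
This linear program has $O(kN^2)$ variables and constraints, and the walk samples the placement.

On the circle, number the reports in cyclic order. Use one copy of the layered graph for each possible index $i_1$ of the first facility, with a common source and sink. In this copy the source is joined only to $(1,i_1)$, by an arc with no charges. The middle arcs are as above. The arc from $(k,i)$ to the sink charges each report with $h\ge i$ or $h<i_1$ the amount $g(\min\{\rho(a_h,a_i),\rho(a_h,a_{i_1})\})$. One of the two facilities adjacent to a report in the cyclic order is a nearest one, so the charges are again the true costs. The program has $O(kN^3)$ variables and constraints.

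\section{More medoid spaces}\label{app:spaces}

\begin{prop}
Every ultrametric space is a medoid space. So is the vertex set of a finite connected vertex-transitive graph with the effective-resistance metric.
\end{prop}

\begin{proof}
In an ultrametric, let $Z$ be a point of $A$ nearest to $x$. For $a\in A$ we have $\rho(a,Z)\le\max\{\rho(a,x),\rho(x,Z)\}=\rho(a,x)$.

Now consider a connected vertex-transitive graph with $N$ vertices. Let $\Lambda$ be its Laplacian and $\Lambda^+$ its pseudoinverse. The effective resistance is $\rho(a,z)=\Lambda^+_{aa}+\Lambda^+_{zz}-2\Lambda^+_{az}$~\cite{KR93}. By transitivity, the diagonal of $\Lambda^+$ is constant. Also $(\Lambda\Lambda^+)_{za}=\mathbf 1[z=a]-1/N$. Hence, for $z\ne a$,
\[
\sum_{z'\sim z}\bigl(\rho(a,z)-\rho(a,z')\bigr)=-2(\Lambda\Lambda^+)_{za}=\frac2N>0.
\]
Run a simple random walk from $x$, and let $Z$ be the first vertex of $A$ that it visits. For each $a\in A$, the distance from $a$ to the walk, stopped at that time, is a bounded supermartingale. The hitting time is finite almost surely, so optional stopping gives~\eqref{eq:medoid}.
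\end{proof}

\end{document}
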